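\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\title{Uniqueness of the full replica symmetry breaking solution of the $\pm J$ spin glass on random regular graphs in a weak nonzero field}
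\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The full replica symmetry breaking free energy of the Ising spin glass on a random regular graph is an infimum, over a physical order parameter, of a difference of two auxiliary control problems. Concetti showed that the auxiliary problems have unique solutions. We prove that the physical problem also has a unique solution, as a law of cavity spins. This holds for couplings $\pm1$, every degree $d\ge3$, every inverse temperature $0<\beta<\infty$, and every reduced field with $0<h<\artanh\sqrt{\tanh\beta}$ or $h\ge(d-2)\beta$. The range contains all nonzero fields up to the strength of the couplings, and all nonzero fields if $d=3$. In this range the multi-overlaps of the solution are functions of its overlaps. Moreover, the Gibbs measure converges to the solution, and is asymptotically ultrametric, as soon as a diverging but sublinear number of random edges is deleted. The proof recovers the whole hierarchy from the local statistics of one Gibbs sample, by reflection positivity.
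\end{abstract}

\section{Introduction}

Parisi's solution of the Sherrington--Kirkpatrick model \cite{Par} is a variational formula, proved in \cite{Gue,Tal}. Auffinger and Chen showed that it has a unique minimizer \cite{AC}. They represented the Parisi functional as a stochastic control problem and deduced its strict convexity.

On a sparse graph the order parameter is a hierarchy of laws of cavity magnetizations \cite{MP}. Concetti wrote it in martingale form \cite{C1} and extended the control representation to this non-Markov setting \cite{C2}. He proved that the two \emph{auxiliary} problems, for a vertex and for an edge, have unique solutions. The functional is their difference, and the argument of \cite{AC} gives no convexity for it. This left open whether the outer, \emph{physical} problem has one solution or many.

Recent work has settled the value of the infimum. The Mézard--Parisi formula was proved for Poisson graphs in \cite{Pan1,OAI}; a variational formula of a different kind for regular graphs is in \cite{COP}. Panchenko also proved that, after a small random perturbation, subsequential limits of the Gibbs measure are hierarchical \cite{Pan2}. These results do not show that different limits agree. As noted in \cite{Pan2}, the hierarchical structure alone also does not imply \emph{reproducibility}, the hypothesis that overlaps determine multi-overlaps. In the absence of convexity, uniqueness has been obtained by differentiating the free energy in infinitely many added parameters \cite{Tal2,CI}. The $\pm J$ model on a regular graph has no such parameters. It also has no weak edges and no vertices of low degree that could replace them.

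We prove uniqueness and reproducibility for this model in the nonzero fields specified by \eqref{H} below, at every positive temperature and for every degree. Nothing is assumed about the number of steps of replica symmetry breaking. For the same parameters we prove convergence of the Gibbs measure on the cavity graphs of \cite{MP2}, provided that the number of cavities diverges, however slowly, and is sublinear. Zero field, the case written in \cite{C2}, is not covered.

The idea is as follows. All minimizers predict the same local law for a single Gibbs sample. After a change of gauge the field at a vertex is $+h$ or $-h$, so this law records the effect of shifting a field by $2h$. The law is reflection positive, and in the associated Hilbert space the shift is a closable operator. It can therefore be iterated, which determines the response to the fields $3h,5h,\dots$, although they do not occur in the model. An infinite field cuts the tree, and cut trees are varied enough to determine the order parameter.

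Section \ref{s2} recalls the functional and Section \ref{s3} states the result. Section \ref{s4} identifies the law of one sample. The main step, which produces the cuts, is in Section \ref{s5}. Section \ref{s6} reconstructs the order parameter.

\section{The full-RSB functional}\label{s2}

Fix $d\ge3$, $\beta>0$ and $h>0$, and put $\theta=\tanh\beta$. The multigraph $G(N,L)$ has $N$ vertices with $d$ half-edges each. A uniformly chosen set of $L$ half-edges is left \emph{free}, and the others are matched uniformly ($dN-L$ is even). The edges carry independent uniform signs $J_{uv}$. The Gibbs measure on $\{\pm1\}^N$ is proportional to
\[
e^{h\sum_v\sigma_v}\prod_{uv}(1+\theta J_{uv}\sigma_u\sigma_v).
\]
The physical field is thus $h/\beta$. We write $Z$ for the partition function and $\av{\cdot}$ for the average over independent replicas, which are indexed by superscripts.

\subsection{The RSB expectation}

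A \emph{trial} consists of numbers $0=x_0<x_1<\dots<x_K<1$ and a measurable function $m(\omega_0,\dots,\omega_K)\in[-1,1]$ of independent uniform variables. We always include in $m$ an independent uniform sign, revealed with $\omega_0$.

Let $\Psi$ be a bounded function of finitely many independent copies of $\omega$. Let $\cF_j$ be generated by their coordinates up to $j$ and by any quenched disorder. The RSB expectation of the \emph{claim} $\Psi$ is defined by
\[
\phi_K=\Psi,\qquad \phi_{j-1}=x_j^{-1}\log\E[e^{x_j\phi_j}\mid\cF_{j-1}],\qquad \Sigma(\Psi)=\E\phi_0 .
\]
It is additive over independent claims. The optimal measure $\tP$ of the auxiliary problem has density $\exp\sum_jx_j(\phi_j-\phi_{j-1})$. The derivative of $\phi_j$ in a direction $\Psi'$ is $\tE[\Psi'\mid\cF_j]$. If $|\Psi|\le c$, then $|\phi_j|\le c$, and summation by parts gives, as in \cite{C2},
\begin{equation}\label{dens}
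e^{-2c}\le d\tP/d\mathbb P\le e^{2c}.
\end{equation}
This bound needs only that the $x_j$ are nondecreasing.

Let $(v_\alpha)_{\alpha\in\mathbb N^K}$ be the Ruelle cascade with parameters $x_j$. Attach independent variables $\omega$ to the nodes of its tree, and let $\Psi^\alpha$ be the claim evaluated along the path to $\alpha$. Then $\Sigma(\Psi)=\E\log\sum_\alpha v_\alpha e^{\Psi^\alpha}$. We use the following standard \emph{cascade property} (\cite[Theorems 2.9 and 4.4]{PanBook}, \cite{PT}). Sample leaves $\alpha^\ell$ with weights proportional to $v_\alpha e^{\Psi^\alpha}$. Then the array of branching levels $\alpha^\ell\wedge\alpha^{\ell'}$ has the same law as for $\Psi=0$. Given this array, the $\omega$'s along the sampled paths follow the transition kernels of $\tP$, independently after each branching.

\subsection{The physical order parameter}

Different trials can describe the same physics, so uniqueness must be stated for the laws that they generate.

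\begin{definition}
A \emph{state} is the law of an infinite array of signs $(s_i^\ell)$ that is invariant under permutations of the sites $i$, permutations of the replicas $\ell$, and flipping all spins at one site. Its \emph{multi-overlaps} are
\[
R_S=\lim_{I\to\infty}\frac1I\sum_{i\le I}\prod_{\ell\in S}s_i^\ell .
\]
Those with $|S|=2$ are the \emph{overlaps} $R_{\ell\ell'}$.
\end{definition}

For a state, $\av\cdot$ denotes the limiting average over replicas. The joint moments of the $R_S$ are the correlations of the array. Hence convergence of states is convergence in law of the multi-overlaps. Those with $|S|$ odd vanish.

The state of a trial is obtained by sampling leaves $\alpha^\ell$ from the cascade, taking an independent copy $m_i$ of $m$ at each site, and drawing $s_i^\ell$ with mean $m_i^{\alpha^\ell}$. Its multi-overlaps are $Q_S=\E_\omega\prod_{\ell\in S}m^{\alpha^\ell}$, which depend only on the branching levels. In particular $Q_{12}=q_{\alpha^1\wedge\alpha^2}$, where $q_j=\E(\E[m\mid\cF_j])^2$ is nondecreasing.

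Let $\cM$ be the closure of the set of trial states. It is compact. All its overlap arrays are ultrametric, that is, $R_{12}\ge\min(R_{13},R_{23})$. The full-RSB functional is the continuous function
\[
P(\mu)=\E\log\Big\langle\sum_{\sigma=\pm1}e^{h\sigma}\prod_{i=1}^d(1-\theta\sigma s_i)\Big\rangle-\frac d2B(\mu),
\qquad B(\mu)=\E\log\av{1-\theta s_1s_2}.
\]
For a trial, the two terms are the vertex and edge RSB expectations of \cite{C2}, with a field added. The Wiener functionals with a general Parisi parameter used there also define points of $\cM$, because their RSB expectations are limits of discrete ones \cite[Section 5]{C2}. We put $P_*=\min_{\cM}P$.

\section{Formulation of the problem}\label{s3}

The \emph{state of a finite system} is the law of $s_i^\ell=\varepsilon_i\sigma^\ell_{v_i}$. Here the $v_i$ are the vertices of independent uniform free half-edges, and the $\varepsilon_i$ are independent uniform signs. Our hypothesis is
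\begin{equation}\label{H}\tag{H}
0<h<h_0:=\artanh\sqrt\theta\qquad\text{or}\qquad h\ge(d-2)\beta .
\end{equation}
Since $h_0>\beta$, it holds whenever $0<h\le\beta$, and for every $h>0$ when $d=3$.

\begin{theorem}\label{main}
Let $d\ge3$ and $0<\beta<\infty$, and assume \eqref{H}.
\begin{enumerate}
\item[(i)] $P$ has exactly one minimizer $\mu_*$ in $\cM$. Thus the states of every minimizing sequence of trials converge to $\mu_*$.
\item[(ii)] Under $\mu_*$, each $R_S$ is almost surely a function of the overlaps of the replicas in $S$.
\item[(iii)] If $L_N\to\infty$ and $L_N=o(N)$, the state of $G(N,L_N)$ converges to $\mu_*$. The bulk multi-overlaps $N^{-1}\sum_v\prod_{\ell\in S}\sigma_v^\ell$ then converge jointly in law, to a limit that does not depend on $(L_N)$. The limiting overlap array is ultrametric and satisfies the Ghirlanda--Guerra identities.
\end{enumerate}
\end{theorem}

To compare trials with graphs we use a larger class of systems. Given a trial, let each of $k$ uniformly chosen half-edges carry an \emph{external factor} $1-\theta\sigma_vm^\alpha$, with independent copies of $m$. The index $\alpha$ is summed against the cascade weights. Of the remaining half-edges, $L$ are free and the rest are matched uniformly. A sequence of such systems is \emph{admissible} if $L\to\infty$ and $(k+L)/N\to0$ in probability. The trial may depend on $N$.

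On a subtree of the graph we always use the following gauge. Choose signs $g_v$ with $g_ug_vJ_{uv}=-1$ on its edges and with a uniform overall sign, and replace $\sigma_v$ by $g_v\sigma_v$. Every edge of the subtree then has weight $1-\theta\sigma_u\sigma_v$. The fields $h_v=g_vh$ are independent and uniform on $\{\pm h\}$. A \emph{local function} is a function of finitely many of these fields and spins.

\section{The law of a single sample}\label{s4}

This section does not use \eqref{H}.

\subsection{Interpolation}

Let $\varphi$ be a local function on a ball of the $d$-regular tree. Put $\cO(\sigma)=\sum_v\varphi_v$, where $\varphi_v$ is $\varphi$ evaluated around $v$ and averaged over the labelings of the ball and the overall sign. We set $\varphi_v=0$ if the ball around $v$ is not a full tree. Adding an edge changes $\cO$ by at most a constant, and adding an external factor does not change it.

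We use the interpolation of \cite{FL}, in the random walk form of \cite{Sal,LO}. Fix a trial and let $k_0=dN-\lceil N^{2/3}\rceil$. For $0\le k\le k_0$, take $k$ external factors and $\mathrm{Bin}(k_0-k,1/2)$ edges, and multiply the Gibbs weight by $e^{\epsilon\cO}$. The number of free half-edges lies in $[N^{2/3}/2,2N^{2/3}]$, except with probability $O(e^{-cN^{1/3}})$. On the exceptional event we place no edges. Define
\[
\Phi_N(k,\epsilon)=\frac1N\Big(\E\log Z-\frac k2B\Big),\qquad
\cD_N(k,\epsilon)=\sum_{n\ge1}\frac{\theta^n}{n}\E\av{(R_{[n]}-Q_{[n]})^2}.
\]
Here $B$ and $Q$ belong to the trial, $R$ belongs to the state of the system, and $[n]=\{1,\dots,n\}$. Put $f_N=\Phi_N(0,0)$. Up to $o(1)$, this is $N^{-1}\E\log Z$ for the regular graph.

\begin{lemma}
Uniformly in the trial, in $k$ and in $|\epsilon|\le1$,
\begin{equation}\label{interp}
\Phi_N(k,\epsilon)-\Phi_N(0,\epsilon)=\frac1{2N}\sum_{j<k}\cD_N(j,\epsilon)+O(|\epsilon|k/N)+o(1).
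\end{equation}
Moreover, $\Phi_N(k_0,0)$ equals the value of $P$ at the trial, up to $o(1)$.
\end{lemma}

\begin{proof}
Start from $j$ external factors and $\mathrm{Bin}(k_0-j-1,1/2)$ edges. Adding an external factor gives system $j+1$. Expanding the logarithm, we see that it changes $\E\log Z$ by $-\sum_n\frac{\theta^n}n\E\av{R_{[n]}Q_{[n]}}$. Adding instead an edge with probability $1/2$ gives system $j$, and changes $\E\log Z$ by $-\frac12\sum_n\frac{\theta^n}n\E\av{R_{[n]}^2}+O(|\epsilon|)+o(1)$. By the cascade property, $B=-\sum_n\frac{\theta^n}n\E\av{Q_{[n]}^2}$ in every system. The starting system is within $O((k_0-j)^{-1/2})+o(1)$ of system $j$ in total variation. Summing over $j$ gives \eqref{interp}. At $k=k_0$ there are no edges, and the last claim follows from the additivity of $\Sigma$.
\end{proof}

\subsection{The variational formula}

We use the following result of Panchenko \cite[Theorem 1.1]{Pan2}. A state belongs to $\cM$ if it satisfies the Franz--De Sanctis identities
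\begin{equation}\label{FdS}
\E\frac{\av{F\,\chi(s^1)\prod_{\ell\le n}g(s^\ell)}}{\av g^n}=\E\av F\;\E\frac{\av{\chi g}}{\av g}.
\end{equation}
Here $\chi$ and $g>0$ range over functions of finitely many sites, and $F$ over functions of $n$ replicas at finitely many other sites. The next statement follows from it by the usual cavity computation \cite{ASS}. We include the proof for completeness.

\begin{proposition}\label{formula}
$f_N\to P_*$.
\end{proposition}

\begin{proof}
By \eqref{interp}, $\limsup f_N\le P_*$.

For the converse, enumerate the pairs $(g_u,\chi_u)$ with rational values. Fix $U$ and $t\in[0,1/U]^U$. Take a Poisson number of edges with mean $(dN-N^{3/4})/2$. For each $u\le U$, attach a Poisson number, with mean $N^{2/3}$, of factors $g_ue^{t_u\chi_u}$ to uniform free half-edges, with independent signs. Discard all edges and factors on the negligible event that fewer than $N^{3/4}/2$ half-edges would remain free. The free energy per site is $f_N+o(1)$. Let $\mu_{N,t}$ be the state of this system.

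With probability $1-o(1)$, the last vertex of the system of size $N+1$ is joined by ordinary edges to $d$ other vertices. Deleting it leaves a system of size $N$ with $d$ fewer edges. In the remaining cases the deletion changes the counts and $\log Z$ by $O(1)$. Bounded shifts of the Poisson counts change their laws by $o(1)$ in total variation. Hence each additional edge contributes $B(\mu_{N,t})+o(1)$. As the mean number of edges grows by $d/2+o(1)$,
\[
\E\log Z_{N+1}-\E\log Z_N=P(\mu_{N,t})+o(1)
\]
uniformly in $t$. So the average of $P(\mu_{N,t})$ over $t$ has lower limit at most $\liminf f_N$.

Let $A_u$ be the sum of $\chi_u$ over the factors of type $u$. The function $\log Z$ is convex in $t_u$, has derivative $\av{A_u}$, and has variance $O(N)$. After integration over $t$, the expected thermal variance of $A_u$ is $O(N^{2/3})$. Comparison with difference quotients of step $\delta$ bounds the integral of $\E|\av{A_u}-\E\av{A_u}|$ by $O(\sqrt N/\delta+\delta N^{2/3})$. Therefore $\E\av{|A_u-\E\av{A_u}|}=o(N^{2/3})$ outside a set of $t$ of vanishing measure.

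For such $t$, apply Poisson integration by parts to $\E\av{FA_u(\sigma^1)}$. This gives \eqref{FdS} for the pair $(g_ue^{t_u\chi_u},\chi_u)$, up to $o(1)$. Since $P$ is bounded, we can choose such $t$, along a subsequence, with $P(\mu_{N,t})\le\liminf f_N+o(1)$. Take a limit state and then let $U\to\infty$. We obtain a state that satisfies \eqref{FdS} and has $P\le\liminf f_N$.
\end{proof}

Let $\mu$ be a minimizer, and run the interpolation with trials $m_N$ whose states converge to $\mu$. By \eqref{interp} and Proposition \ref{formula},
\begin{equation}\label{flat}
\Phi_N(k,0)=P_*+o(1)\ \text{ uniformly in }k,\qquad \sum_{j<k_0}\cD_N(j,0)=o(N).
\end{equation}

\begin{lemma}\label{transfer}
Suppose $k_N=o(N)$ and $\cD_N(k_N,\epsilon_N)\to0$. Then $R_S-Q_S\to0$ in probability for every $S$, and the states of these systems converge to $\mu$. Both statements remain true after a tree of bounded size is deleted or attached.
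\end{lemma}

\begin{proof}
The first statement is the definition of $\cD_N$. Deleting or attaching a tree changes the Gibbs measure of the common variables by a density bounded above and below. It changes only $O(1)$ of the free half-edges. So the first statement is preserved. In each system, the cascade property shows that $(Q_S)$ has the same law as in the trial.
\end{proof}

\subsection{The local law}

\begin{proposition}\label{local}
There is a law $\nu$ of fields and spins on the $d$-regular tree such that, for every local function $\varphi$ and every admissible sequence, $\cO/N\to\nu(\varphi)$ in probability under $\E\av\cdot$.
\end{proposition}

\begin{proof}
Fix a minimizer $\mu$ and trials as above. Pass to any subsequence along which $\Phi_N(0,\cdot)$ converges to a convex function $\gamma$, and put $\kappa=\gamma'(0+)$. For $0<\epsilon<1/4$ and $k\le\epsilon N$, convexity gives
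\[
\frac{\Phi_N(k,\epsilon)-\Phi_N(k,0)}{\epsilon}\le\frac1N\E\av{\cO}_{k,\epsilon}\le\frac{\Phi_N(k,\sqrt\epsilon)-\Phi_N(k,\epsilon)}{\sqrt\epsilon-\epsilon}.
\]
Write $\eta$ for errors that vanish, uniformly in $k$, as $N\to\infty$ and then $\epsilon\to0$. Replacing $k$ by $0$ changes the numerator on the right by $O(\epsilon)+o(1)$. So the right side is at most $\kappa+\eta$. By \eqref{interp} and \eqref{flat}, the left side is at least
\[
\kappa+\frac1{2\epsilon N}\sum_{j<k}\cD_N(j,\epsilon)-\eta .
\]
Hence there are $\epsilon_N\to0$ and $k_N=o(N)$ for which both $N^{-1}\E\av\cO\to\kappa$ and $\cD_N(k_N,\epsilon_N)\to0$.

In these systems, delete the ball on which $\varphi$ depends, centered at a uniform vertex. With probability $1-o(1)$ it is a full tree. Given the remaining system, it was attached to uniform free half-edges by edges with uniform signs. The deletion changes $\epsilon_N\cO$ by $o(1)$. By Lemma \ref{transfer}, $\kappa$ is therefore the expectation of $\varphi$ in the ball whose boundary edges are attached to sites of the state $\mu$. Call this number $\nu(\varphi)$. It does not depend on the subsequence.

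The same argument for $-\varphi$ gives $\gamma'(0-)=\nu(\varphi)$. For any admissible sequence, $N^{-1}\log Z$ with the perturbation $\epsilon\cO$ equals $\Phi_N(0,\epsilon)+o(1)$ in probability, by bounded differences. Along our subsequence, $N^{-1}\log\av{e^{\epsilon\cO}}$ thus tends to $\gamma(\epsilon)-\gamma(0)=\epsilon\nu(\varphi)+o(\epsilon)$. Markov's inequality gives the convergence of $\cO/N$. The limits $\nu(\varphi)$ are consistent, so they define a law.
\end{proof}

\section{Cutting the tree}\label{s5}

\subsection{Forests}

In an admissible sequence, choose independent uniform free half-edges $e_1,e_2,\dots$. To any fixed depth, and with probability $1-o(1)$, finitely many of them are the roots of disjoint \emph{half-trees} $H_i$, in which every vertex has $d-1$ children. Order the children at random and use the gauge of Section \ref{s3} on each $H_i$. The root spins $s_i$ then form the array that defines the state of the system.

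A \emph{forest} is a subsequential limit of the joint law of the fields and of the spins of all replicas on these half-trees. We also call a forest what is obtained by reweighting $\av\cdot$ with a positive local function of finitely many half-trees, and then discarding those half-trees.

\begin{lemma}
Every forest has the following properties.
\begin{enumerate}
\item[(F1)] The half-trees are exchangeable. The field at a root is independent of the pair formed by the other fields and the Gibbs measure with that field removed.
\item[(F2)] Join the roots of $H_1$ and $H_2$ by an edge. The joint law of the fields and the Gibbs measure is then invariant under the automorphisms of the resulting $d$-regular tree.
\item[(F3)] Complete a single edge, or a finite tree with independent uniform fields $\pm h$, to a $d$-regular tree by attaching half-trees. The fields and one replica then have law $\nu$.
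\end{enumerate}
\end{lemma}

\begin{proof}
For (F1), flip the sign $g_o$ at a root $o$ together with the couplings at $o$. This preserves the law of the disorder. In the gauged variables it changes $h_o$ to $-h_o$ and nothing else.

The constructions in (F2) and (F3) produce another admissible sequence. Up to $o(1)$ in total variation, the new tree sits at a uniform location in it, independently of the other chosen free half-edges. This gives (F2). It also gives (F3), by Proposition \ref{local}, because convergence in probability survives a bounded reweighting.
\end{proof}

An \emph{observable} is a local function $a$ on a half-tree. We evaluate it on an extra replica, numbered $0$, and put
\[
R_n^a=\lim_{I\to\infty}\frac1I\sum_{i\le I}a(H_i)\,s_i^1\cdots s_i^n .
\]
By exchangeability, $a(H_1)s_1^1\cdots s_1^n$ may be replaced by $R_n^a$ in any expectation in which $H_1$ does not otherwise appear. Expanding a geometric series and using (F3), we get
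\begin{equation}\label{RP}
(a,b):=\nu\Big(\frac{a(H_1)b(H_2)}{1-\theta s_1s_2}\Big)
=\E\frac{\av{a(H_1)b(H_2)}}{\av{1-\theta s_1s_2}}
=\sum_{n\ge0}\theta^n\,\E\av{R_n^aR_n^b}.
\end{equation}
So $\nu$ is reflection positive. Let $\cE$ be the Hilbert space obtained from this form by removing null vectors and completing. It depends only on $\nu$. In every forest, $a\mapsto(R_n^a)_{n\ge0}$ extends to an isometry of $\cE$ into the weighted sum of $L^2$ spaces on the right of \eqref{RP}.

The next theorem says that a half-tree, weighted by a suitable signed observable, acts on all other replicas as a deterministic magnetization.

\begin{theorem}\label{emul}
Assume \eqref{H}. There are $m_*\in[-1,1]$ and observables $\zeta_1,\zeta_2,\dots$, depending only on $d,\beta,h$, such that in every forest
\begin{equation}\label{emuleq}
\lim_{j\to\infty}\sum_{n\ge0}\theta^n\,\E\av{(R_n^{\zeta_j}-m_*^n)^2}=0 .
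\end{equation}
\end{theorem}

\subsection{Extrapolation in the field}

\begin{proof}[Proof of Theorem \ref{emul} for $0<h<h_0$]
Fix a forest. A \emph{probe} is a triple $\pi=(\vartheta,b,r')$, where $|\vartheta|<1$, $b$ is an observable and $r'\in\mathbb R$. Put
\[
\cK(a,r\mid\pi)=\E\frac{\av{a(H_1)\,b(H_2)}}{\av{e^{rs_1+r's_2}(1-\vartheta s_1s_2)}} .
\]
Write $h_o$ and $s$ for the field and the spin at the root. If $a$ does not depend on $h_o$, let $a^\pm=a\,e^{\mp hs}\mathbf 1_{\{h_o=\pm h\}}$. By (F1),
\begin{equation}\label{cov}
\cK(a^+,r-h\mid\pi)=\cK(a^-,r+h\mid\pi),
\end{equation}
since on both sides the total root field is $0$ in the numerator and $r$ in the denominator. The same identity holds for the second half-tree.

\medskip\noindent\emph{Step 1: probes are vectors.} Consider the connected domain
\begin{equation}\label{dom}
|r|+\artanh|\vartheta|<h_0,\qquad r'\in\mathbb R .
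\end{equation}
We claim that on it there is $v(r\mid\pi)\in\cE$, real analytic in $(r,\vartheta,r')$, with $\cK(a,r\mid\pi)=(a,v(r\mid\pi))$ for all $a$.

At a point of \eqref{dom}, the weight in the denominator equals $c(s_2)(1-s_1y(s_2))$, with $c>0$ and $|y|<\sqrt\theta$. In a complex neighbourhood of the point it equals $c\,(1-y_0-s_1y_1)$, with the same $c$. Here $y_0,y_1$ are functions of $s_2$ with $\|y_0\|_\infty+\theta^{-1/2}\|y_1\|_\infty\le\rho<1$. Let $\av\cdot_c$ be the measure reweighted by $c(s_2)$. Then
\[
\cK(a,r\mid\pi)=\sum_{n\ge0}\E\big[\av{a(H_1)b(H_2)/c}_c\,\av{y_0+s_1y_1}_c^n\big].
\]
In a term containing $j$ replicas of $s_1$, replace the factors involving $H_1$ by $R_j^a$. By \eqref{RP} for the reweighted forest, $\E\av{(R_j^a)^2}_c\le\theta^{-j}\|a\|^2$. Hence
\[
|\cK(a,r\mid\pi)|\le(1-\rho)^{-1}\|b/c\|_\infty\|a\| .
\]
The functionals are locally bounded, and holomorphic on a dense set of $a$. This proves the claim. Note that $v(0\mid\theta,b,0)=b$.

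\medskip\noindent\emph{Step 2: transfer operators.} Let $H'$ be the half-tree of the first child of the root, and $s'$ its root spin. For an observable $w$ that does not involve $H'$, define
\[
T_wa=\frac{w\,a(H')}{1-\theta ss'} .
\]
Let $\av\cdot_e$ be the measure in which $H_1$ and $H_2$ are joined. Then
\[
\cK(b,0\mid\theta,T_wa,t)=\E\Big[\frac1{\av{e^{ts_2}}_e}\Big\langle\frac{b(H_1)\,w(H_2)\,a(H_2')}{(1-\theta s_1s_2)(1-\theta s_2s_2')}\Big\rangle_e\Big].
\]
By (F2) we may exchange the branches $H_1$ and $H_2'$, so this expression is symmetric in $a$ and $b$. Exchanging also the labels $1$ and $2$, we obtain
\begin{equation}\label{shift}
\cK(b,0\mid\theta,T_wa,t)=\cK(T_wb,t\mid\theta,a,0).
\end{equation}
At $t=0$ this says that $T_w$ is symmetric. Moreover $\|T_w^na\|\le C^{n+1}\|a\|_\infty$, with $C$ depending on $w$. Repeated use of the Cauchy--Schwarz inequality, as in \cite{OS}, gives $\|T_wa\|\le\|a\|^{1-2^{-n}}\|T_w^{2^n}a\|^{2^{-n}}$. Hence $T_w$ extends to a bounded self-adjoint operator on $\cE$.

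\medskip\noindent\emph{Step 3: the graph of the shift.} Let $\Gamma$ be the closure in $\cE\oplus\cE$ of the space of pairs $(a^-,a^+)$, where $a$ does not depend on $h_o$. It depends only on $\nu$. For such $a$ and $t\in\mathbb R$, put
\[
\xi_t(a)=v(0\mid\theta,a^+,t-h).
\]
This vector describes $a$ when the root field is $t$. It is defined and analytic for all real $t$, because $\beta<h_0$. We claim that
\begin{equation}\label{graph}
(\xi_{t-h}(a),\xi_{t+h}(a))\in\Gamma\qquad\text{for all }t\in\mathbb R .
\end{equation}
By \eqref{cov}, $\xi_{t\pm h}(a)=v(0\mid\theta,a^\pm,t)$. Splitting according to the root spin, we can write $a$ as a finite sum of observables $T_wa_1$ with $w$ independent of $h_o$. So assume $a=T_wa_1$, which gives $a^\pm=T_{w^\pm}a_1$. For $|t|<h_0-\beta$, identity \eqref{shift} yields
\[
\xi_{t\pm h}(a)=T_{w^\pm}\,v(t\mid\theta,a_1,0).
\]
The pair $(T_{w^-}b,T_{w^+}b)$ lies in $\Gamma$ for every observable $b$, and hence for every $b\in\cE$. This proves \eqref{graph} for small $t$. Its component orthogonal to $\Gamma$ is analytic in $t$, so \eqref{graph} holds for all $t$.

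\medskip\noindent\emph{Step 4: iteration.} Here we use $h<h_0$. For small $r$ and $\vartheta$, both $r+h$ and $r-h$ satisfy \eqref{dom}. By \eqref{cov} and continuity,
\begin{equation}\label{test}
(y,v(r+h\mid\pi))=(y',v(r-h\mid\pi))\qquad\text{whenever the pair }(y,y')\text{ lies in }\Gamma .
\end{equation}
If $y=0$, analyticity shows that $y'$ is orthogonal to $v(r\mid\pi)$ on all of \eqref{dom}. In particular it is orthogonal to every observable, so $y'=0$. Thus $\Gamma$ is the graph of an operator. Since $\xi_h(a)=a^+$, it follows from \eqref{graph} that \emph{the vectors $\xi_t(a)$ with $t=h,3h,5h,\dots$ do not depend on the forest}.

For these $t$ we also have, on all of \eqref{dom},
\begin{equation}\label{faith}
(\xi_t(a),v(r\mid\pi))=\cK(a^+,r+t-h\mid\pi).
\end{equation}
For $t=h$ this is Step 1. If it holds for $t$, then \eqref{graph} and \eqref{test} give
\[
(\xi_{t+2h}(a),v(r-h\mid\pi))=(\xi_t(a),v(r+h\mid\pi))=\cK(a^+,r+t\mid\pi).
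\]
This is \eqref{faith} for $t+2h$ on an open subset of \eqref{dom}. Analyticity extends it to the whole domain.

\medskip\noindent\emph{Step 5: the infinite field.} Let $z_t=\xi_t(2e^{ts})$ for $t=h,3h,\dots$. These values of $t$ tend to infinity because $h>0$. Apply \eqref{faith} with $r=0$ and the probe that defines $z_t$. This gives
\[
\|z_t\|^2=\E\frac1{1-\theta\av{s_1s_2}_{t,t}},
\]
where the subscripts indicate that both root fields are set to $t$.

Next, the pairing of $(R_n^b)_n$ with the constant sequence $1$ is
\[
\sum_n\theta^n\E\av{R_n^b}=\E\frac{\av{b(H_1)}}{1-\theta\av{s_1}}=\cosh\beta\;(b,v(-\beta\mid0,1,0)).
\]
By continuity and \eqref{faith}, for $b=z_t$ this pairing equals $\E(1-\theta\av{s_1}_t)^{-1}$.

The Gibbs probability of $s_1=s_2=1$ is bounded below, since the degree is bounded. So both the squared norm and the pairing tend to $(1-\theta)^{-1}$ as $t\to\infty$. This number is also the squared norm of the constant sequence. Therefore $(R_n^{z_t})_n$ converges to that sequence. Approximating the $z_t$ by observables in $\cE$ gives \eqref{emuleq} with $m_*=1$.
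\end{proof}

\begin{proof}[Proof of Theorem \ref{emul} for $h\ge(d-2)\beta$]
Let $\zeta_j$ be the indicator, normalized to mean one, that $h_v=(-1)^{\mathrm{depth}(v)}h$ up to depth $j$. On this event, that part of the half-tree is a ferromagnet in the uniform field $h$, up to a change of gauge. Its cavity field is obtained by iterating the increasing bounded map $y\mapsto h+(d-1)u(y)$, where $u(y)=\artanh(\theta\tanh y)$.

For $y\le0$ the image exceeds $u(y)\ge y$, because $u>-\beta$. On $y\ge0$ the map is concave. So it has a unique fixed point $y_*$. By monotonicity, the conditional mean of the root spin tends to $m_*=\tanh y_*$, uniformly in the spins beyond depth $j$. Condition on those spins in all replicas, and expand the square in \eqref{emuleq} over two half-trees. The $n$th expectation is then at most $n^2o_j(1)$.
\end{proof}

\subsection{Cut trees}

Attach a finite tree with given fields to a forest through some of its half-edges. An attached half-edge $c$ contributes a factor $1-\theta\tau_cs_c$, where $\tau_c$ is the spin at its vertex. To \emph{cut} it is to replace this factor by $1-\theta\tau_cm_*$.

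\begin{lemma}\label{cuts}
Assume \eqref{H}. Let $Y$ be a function of the spins of replicas $0$ and $1$ on the finite tree. It may be multiplied by a bounded variable attached to these two replicas and invariant under permutations of the half-trees. Then $\E\av Y$, with a set $\mathcal C$ of half-edges cut, is the iterated limit as $j_c\to\infty$ of
\begin{equation}\label{ins}
\E\Big\langle Y\prod_{c\in\mathcal C}\zeta_{j_c}(H_c)\frac{1-\theta\tau_cm_*}{1-\theta\tau_cs_c}\Big\rangle ,
\end{equation}
computed without cuts. The inserted factors are evaluated on replica $0$.
\end{lemma}

\begin{proof}
We treat one $c$ at a time and absorb the other insertions into $Y$. Let $\av\cdot'$ be the measure without the factor at $c$. Then \eqref{ins} equals
\[
\E\frac{\av{Y\,\zeta_{j_c}(H_c)(1-\theta\tau_c^0m_*)(1-\theta\tau_c^1s_c^1)}'}{(1-\theta\av{\tau_cs_c}')^2}.
\]
Expand the denominator. The terms with $n$ replicas of $s_c$ have total coefficient $O((n+1)\theta^n)$. In each of them, replace the factors involving $H_c$ by $R_n^{\zeta_{j_c}}$, and then by $m_*^n$. The unused half-trees form a forest under $\av\cdot'$. So the total error tends to zero, by \eqref{emuleq} and Cauchy--Schwarz. Resumming the series gives the expectation with $c$ cut.
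\end{proof}

\section{Reconstruction of the order parameter}\label{s6}

We assume \eqref{H} throughout this section.

\subsection{From cut trees to polynomials}

A \emph{cut tree} is a finite rooted tree with fields $\pm h$ and $d$ half-edges at each vertex. One half-edge at the root is idle, meaning that it carries no factor. Every other unmatched half-edge is either cut or attached to its own site $s_i$. Let $\psi(s_1,\dots,s_n)$ be the partition function of the tree, and $\chi$ the same sum with the root spin inserted. We identify functions of signs with multi-affine polynomials.

A polynomial is \emph{read-once} if it is built from the variables $s_i$ by affine maps $p\mapsto c+c'p$ and by products of polynomials in disjoint variables.

\begin{lemma}\label{circuit}
Let $\Delta(\psi,\chi)$ be defined for functions $\psi>0$ and $\chi$ of $n$ signs. Suppose that it is real analytic, polynomial in $\chi$, and unchanged when both arguments are multiplied by a positive constant. If $\Delta$ vanishes on all cut trees, then
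\[
\Delta(1+\lambda p,p)=0
\]
for every read-once $p$ and every $\lambda$ with $1+\lambda p>0$. The conclusion also holds if the idle half-edge is cut in all the trees.
\end{lemma}

\begin{proof}
Let $\Theta=(1-\theta\sigma\sigma')_{\sigma,\sigma'}$. A vertex with $d-2$ cuts, followed by an edge, has transfer matrix
\[
A_\pm=\Theta\,\diag\big(e^{\pm h\sigma}(1-\theta m_*\sigma)^{d-2}\big).
\]
These matrices are invertible and have positive entries. Since $h\ne0$, they have different right Perron directions and different left Perron directions.

We first show that an analytic function $g$ on the positive $2\times2$ matrices is zero if it vanishes on all positive multiples of words in $A_\pm$. Let $y,y'$ be the right and left Perron vectors of $A_-$. Letting $\ell\to\infty$ in $A_+^iA_-^\ell A_+^j$ shows that $g$ vanishes on the positive multiples of $(A_+^iy)(y'^{\mathsf T}A_+^j)$. In each factor the directions are distinct and accumulate inside the positive quadrant. So $g$ vanishes on all positive matrices of rank one, that is, on the smooth hypersurface $\det=0$. Then $g/\det$ is analytic, and it again vanishes on the words. Repeating the argument, we see that $g$ vanishes to infinite order on the hypersurface. Thus $g=0$.

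Now fix a rooted binary tree with $n$ leaves. Start from the vector $(1-\theta\sigma s_i)_{\sigma=\pm1}$ at leaf $i$. Apply a matrix on every edge, including an outgoing edge at the root, and multiply coordinatewise at every branch point. From the final vector $u$, set $\psi=u(+)+u(-)$ and $\chi=u(+)-u(-)$.

Cut trees realize this scheme with an arbitrary word on each edge, up to fixed invertible nonnegative factors. The branch points are vertices with $d-3$ cuts. Applying the previous argument to one edge at a time gives $\Delta=0$ for an open set of matrices, and hence for all positive matrices. The vector leaving leaf edge $i$ is $a_i+a_i's_i$, where $(a_i,a_i')$ ranges over an open set. So $\Delta=0$ whenever $a_i>|a_i'|$ coordinatewise and the other matrices are positive.

Replace each $s_i$ by $ts_i$, and call the result $(\psi_t,\chi_t)$. The function $\psi_0$ is a constant. The Taylor coefficients at $t=0$ of $\Delta(\psi_t/\psi_0,\chi_t/\psi_0)$ are polynomials in the parameters and in $1/\psi_0$. They vanish on an open set, and therefore for all real parameters with $\psi_0>0$. With real parameters we can start from the vectors $(1,s_i)$, produce $(1,p)$, and end with $(\psi,\chi)=(1+\lambda p,p)$. Finally, $1+\lambda p(ts)>0$ for $0\le t\le1$ by multi-affinity, so the identity continues to $t=1$.
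\end{proof}

\subsection{Reproducibility}

\begin{proposition}\label{repro}
In every minimizer $\mu$, each $R_S$ is almost surely a function of the overlaps of the replicas in $S$.
\end{proposition}

\begin{proof}
Take trials $m=m_N$ whose states converge to $\mu$. For $0\le\lambda\le\theta$, let $\phi^\lambda_j$ and $\tP^\lambda$ belong to the claim $\log(1-\lambda m_1m_2)$. The process $\partial_\lambda\phi_j^\lambda$ is a bounded $\tP^\lambda$-martingale. So
\[
\hat q_j=\int_0^\theta\tE^\lambda(\partial_\lambda\phi^\lambda_j)^2\,d\lambda
\]
is bounded and nondecreasing in $j$. Write $\phi_j=\phi^\theta_j$. Since $\phi^0_j=0$, Cauchy--Schwarz and \eqref{dens} give
\begin{equation}\label{incr}
\E(\phi_j-\phi_i)^2\le C(\hat q_j-\hat q_i)\qquad(i\le j),
\end{equation}
with $C$ independent of the trial.

By \eqref{flat} there are $k_N=o(N)$ with $\cD_N(k_N,0)\to0$. Take a forest from these systems, jointly with the arrays $q$ and $\hat q$ evaluated at the branching levels. By Lemma \ref{transfer}, the joint law of the root spins and these arrays is the limit of the same law in the trials. In particular the root spins have state $\mu$, and $q$ is their overlap array. We show that $R_S$ is a function of $\hat q$, and then that $\hat q$ is a function of $q$.

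\medskip\noindent\emph{Step 1.} Divide the range of $\hat q$ into finitely many intervals of length at most $\delta$, whose endpoints are not atoms of the limiting law. This splits the levels into runs $\{i,\dots,j\}$. Define a trial $m'$ by revealing, in each run, the block $(\omega_{i+1},\dots,\omega_j)$ already at level $i$. Its multi-overlaps $Q'_S$ depend only on which intervals contain the entries of $\hat q$ within $S$. With $B(m,m')=\Sigma(\log(1-\theta m_1m_2'))$, we have
\begin{equation}\label{dist}
\sum_{n\ge1}\frac{\theta^n}n\E\av{(Q_{[n]}-Q'_{[n]})^2}=2B(m,m')-B(m,m)-B(m',m').
\end{equation}

Let $\Lambda_xY=x^{-1}\log\E[e^{xY}\mid\cF_i]$, with $\Lambda_0$ the conditional mean. It is nondecreasing in $x$. In each term on the right of \eqref{dist}, the two copies of a block are integrated in some order with parameters in $[x_i,x_j]$. This operation lies between $\Lambda_{x_i}$ and $\Lambda_{x_j}$. So all three values of $B$ lie in $[B^-,B^+]$, where $B^-$ uses $\Lambda_{x_i}$ on every block and $B^+$ uses $\Lambda_{x_j}$.

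The derivative $\partial_x\Lambda_xY$ is half an average of conditional variances of $Y$ under bounded tilts. Hence
\[
0\le\Lambda_{x_j}\phi_j-\Lambda_{x_i}\phi_j\le C(x_j-x_i)\,\E[(\phi_j-\phi_i)^2\mid\cF_i].
\]
This is a discrete form of the derivative formula of \cite{C2}. Pass from $B(m,m)$ to $B^\pm$ one run at a time, starting with the first run. At each step the changed operator acts on the original $\phi_j$. The composition of the earlier operators is Lipschitz in $L^1$, by \eqref{dens}. With \eqref{incr} we get
\[
B^+-B^-\le C\delta\sum_{\text{runs}}(x_j-x_i)\le C\delta .
\]
There are finitely many patterns of intervals for $n$ replicas, so we can pass to the limit in \eqref{dist} along a subsequence. Thus $R_{[n]}$ is within $C_n\sqrt\delta$ in $L^2$ of a function of the array $\hat q$ on $[n]$. Let $\delta\to0$.

\medskip\noindent\emph{Step 2.} In the limit, put $F=\hat q_{01}-\E[\hat q_{01}\mid q_{01}]$ and
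\[
\Delta(\psi,\chi)=\E\frac{\av{F\,\chi(s^0)\chi(s^1)}}{\av\psi^2}.
\]
We claim that $\Delta$ vanishes on cut trees.

Attach such a tree to the finite system, leaving the root half-edge idle and making no cuts. Up to $o(1)$ in total variation, the idle half-edge is a uniform free half-edge of the enlarged system. Let $s$ be its spin and $a$ an observable on its half-tree. By the cascade property, the conditional expectation of $a(\sigma^0)s^1$ given $\alpha^0\wedge\alpha^1=j$ is $c_j=\tE[a_js_j]$. Here $a_j$ and $s_j$ are the martingales of conditional Gibbs means under the optimal measure of the enlarged system. So
\[
|c_j-c_i|\le\|a\|_\infty|\bar q_j-\bar q_i|^{1/2},\qquad \bar q_j=\tE s_j^2 .
\]
The number $\bar q_j$ is the conditional expectation of $R_{01}$ given the level $j$. By Lemma \ref{transfer}, $\bar q-q\to0$ in probability. By the Arzelà--Ascoli theorem, the limiting conditional expectation of $a(\sigma^0)s^1$ given $(q_{01},\hat q_{01})$ is therefore a function of $q_{01}$ alone. Attaching the tree does not change the law of $(q_{01},\hat q_{01})$. Hence $\E\av{F\,a(\sigma^0)s^1}=0$.

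Let $a$ be the product of $s$, the insertions in \eqref{ins}, and the indicator of the prescribed fields on the tree. Lemma \ref{cuts} then proves the claim.

By Lemma \ref{circuit}, $\Delta(1-\lambda s_1s_2,s_1s_2)=0$ for $0\le\lambda\le\theta$. In a trial, the cascade property shows that the conditional expectation of
\[
\frac{s_1^0s_2^0\,s_1^1s_2^1}{\av{1-\lambda s_1s_2}^2}
\]
given the level $j$ is $\tE^\lambda(\partial_\lambda\phi_j^\lambda)^2$. Integrating over $\lambda$ and passing to the limit, we obtain $0=\E[F\hat q_{01}]=\E F^2$. So $\hat q_{01}$ is a function of $q_{01}$.
\end{proof}

\subsection{Uniqueness}

The last step uses Kelly's counting argument for reconstructing a disconnected graph from its proper subgraphs \cite{Kel}.

\begin{lemma}\label{kelly}
Let $\mu$ be a state whose overlaps are ultrametric and determine its multi-overlaps as in Proposition \ref{repro}. Let $\mu'$ be any state with $\E_{\mu'}\av p^n=\E_\mu\av p^n$ for all $n$ and all read-once $p$. Then $\mu'=\mu$.
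\end{lemma}

\begin{proof}
Let $R_S[p]$ be the average of $\prod_{\ell\in S}p(s^\ell)$ over the choice of sites. It is a symmetric polynomial in $(R_U)_{U\subset S}$, and $\E\av p^n=\E R_{[n]}[p]$. For $p,p'$ in disjoint variables,
\[
R_S[s_1]=R_S,\qquad R_S[pp']=R_S[p]R_S[p'],\qquad R_S[1+tp]=\sum_{U\subset S}t^{|U|}R_U[p].
\]
So the span $\cA_n$ of the $R_{[n]}[p]$ is an algebra containing $1$ and $R_{[n]}$. For $k<n$ and $f\in\cA_k$, it contains the sum of $f$ over the $k$-subsets of $[n]$. By the method of moments, the elements of $\cA_n$ have the same joint law under $\mu$ and $\mu'$.

Let $z,z'$ be two families of multi-overlaps on $[n]$ on which all elements of $\cA_n$ agree, and let $z$ have ultrametric overlaps. We show by induction on $n$ that their overlap arrays are isomorphic, that is, equal up to a permutation of $[n]$. This is clear for $n\le2$.

Let $k<n$. Since $\cA_k$ is an algebra, equality of the sums over $k$-subsets gives a bijection between the $k$-subsets for $z$ and those for $z'$ that preserves all values of $\cA_k$. By induction, matched subsets have isomorphic overlap arrays. For $n=3$ this suffices, because three pair values determine the array up to a permutation.

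For $n>3$ it follows that $z'$ is ultrametric and has the same smallest overlap $q_{\min}$ as $z$. In both arrays, the relation $R_{\ell\ell'}>q_{\min}$ splits $[n]$ into at least two clusters. Consider an isomorphism type whose overlaps all exceed $q_{\min}$, singletons included. It occurs on equally many subsets in the two arrays, and each occurrence lies in exactly one cluster. By downward induction on size, the arrays have equally many clusters of each type. They are therefore isomorphic.

It follows that the pair formed by $R_{[n]}$ and the isomorphism class of the overlap array has the same law under $\mu$ and $\mu'$. By exchangeability, the overlap arrays have the same law. Under $\mu$, $R_{[n]}$ is a symmetric function of the overlap array, so it is the same function under $\mu'$. This holds for every $n$, and so $\mu'=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
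Let $\mu$ be any minimizer. Let $\mu'$ be any limit point of the states of $G(N,L_N)$, where $L_N\to\infty$ and $L_N=o(N)$. Both are states of the root spins of a forest; for $\mu$ this follows from \eqref{flat} and Lemma \ref{transfer}.

Consider a cut tree whose idle half-edge is also cut. By Lemma \ref{cuts} and (F3), $\E[\av\chi/\av\psi]$ is an iterated limit of expectations under $\nu$. These are the same in every forest. Hence Lemma \ref{circuit} applies to
\[
\Delta(\psi,\chi)=\E_\mu\frac{\av\chi}{\av\psi}-\E_{\mu'}\frac{\av\chi}{\av\psi}.
\]
Expanding $\Delta(1+\lambda p,p)=0$ in $\lambda$ gives the moment identities of Lemma \ref{kelly}. Together with Proposition \ref{repro}, that lemma yields $\mu'=\mu$. Since $\mu$ and $\mu'$ were arbitrary, this proves (i), (ii) and the first statement of (iii).

Now delete $n$ uniform vertices from $G(N,L_N)$. Up to $o(1)$ in total variation, what remains is $G(N-n,L_N+nd)$, whose state tends to $\mu_*$. So the law of the replicas at these vertices converges to the law obtained by attaching $n$ vertices of degree $d$ to sites of $\mu_*$. This gives the convergence of all joint moments of the bulk multi-overlaps.

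The last construction is continuous in the state. Applied to a trial, it gives by the cascade property a hierarchical array with the same parameters $x_j$. Its magnetization is that of the new vertex, taken under $\tP$. The overlaps of such an array are a nondecreasing function of the branching level. They are therefore ultrametric and satisfy the Ghirlanda--Guerra identities \cite[Chapter 2]{PanBook}. Both properties pass to weak limits.
\end{proof}

\section{Conclusion}

Under \eqref{H}, the physical variational problem of the $\pm J$ spin glass on a random regular graph has a single solution. Its multi-overlaps are functions of its overlaps, and it is determined by the local law of one equilibrium configuration. The optimal or nearly optimal discrete-RSB approximations converge to it as the number of steps grows.

Three cases remain open. At zero field the shift used in Section \ref{s5} is trivial. For $d\ge4$ and $h_0\le h<(d-2)\beta$, the test vectors in \eqref{test} are not available. Finally, the convergence in Theorem \ref{main}(iii) is not proved for a bounded number of free half-edges, in particular for the exactly regular graph, because the argument uses infinitely many exchangeable half-trees. This last restriction does not affect parts (i) and (ii).

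\end{document}
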